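\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\FF}{\mathbb F}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\entropy}{\mathbb H}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\title{The superexponential cost of training Parameterized Quantum Circuits
from inexact queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dolzhkov, Ghandchi and Theis showed that an algorithm with unlimited computing
power can train a parameterized quantum circuit (PQC) from a known finite family
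with one exact evaluation, but may need $c^n$ runs of the circuit, where $n$ is
the number of parameters. We ask how far their lower bound rises when precision
or computing time is limited. Throughout, each parameter occurs in one gate, and
the generators and the observable have eigenvalues $\pm1$.

Suppose that answers may carry a worst-case systematic error $e^{-\lambda}$, where
$\lambda\to\infty$ and $\lambda=o(n)$. Then
$\bigl((1+o(1))\,\pi n/(e\lambda)\bigr)^{n/2}$ queries are necessary and sufficient
for training to any fixed additive error below~1. We also show that $n$ parameters
can store $(\frac12+o(1))\,n\log_2 n$ bits, and no more, so that any one bit can be
read in a single run. This leads to a conditional time bound. If exhaustive search
has the optimal exponent for satisfiability of formulas of near-linear size, then
the time $n^{(1/2+o(1))n}$ of grid search is optimal for classical training
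algorithms, even if they know the circuit.
\end{abstract}

\section{Introduction}
A parameterized quantum circuit (PQC) is trained by a classical algorithm, which
proposes parameter settings, looks at what the circuit returns, and finally outputs
a setting with a large expectation value. The crudest such algorithm tries every
point of a fine grid. This paper is about situations in which little can be gained
over that.

We use the model of Dolzhkov, Ghandchi and Theis~\cite{DGT}. A PQC applies quantum
operations to a fixed state and then measures an observable with eigenvalues
$\pm1$. For each $j=1,\dots,n$, exactly one operation depends on the parameter
$x_j$. It is a gate $e^{-\pi i x_jH_j}$, where $H_j$ is Hermitian with eigenvalues
$\pm1$. Writing $f(x)$ for the expected outcome, the task is to find $x^*$ with
\begin{equation}\label{eq:goal}
  f(x^*)\ \ge\ \max_x f(x)-\alpha .
\end{equation}
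An algorithm \emph{$\alpha$-succeeds} if it does so with probability at least
$2/3$.

Two theorems are proved in~\cite{DGT}. If the circuit comes from a known finite
family, one \emph{evaluation query}, which returns $f(x)$ exactly, is enough. With
\emph{sample queries}, which return the outcome of one run, $c^n$ queries can be
necessary, for some $c>1$ and $\alpha$ close to~1. Within that model only the value
of $c$ can be improved, because Fourier interpolation gets by with
$O(3^nn\log n)$ sample queries (see the notes in Section~\ref{sec:inexact}).

The model makes two idealizations, though: the answers have no systematic error at
all, and computation is free. We remove them one at a time.

\begin{definition*}
A \emph{$\tau$-query} at $x$ returns a random number in $[-1,1]$ whose expectation,
conditioned on $x$ and on everything that happened before, is within $\tau$ of
$f(x)$. We write $Q(n,\alpha,\tau)$ for the least number of $\tau$-queries with which
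some algorithm $\alpha$-succeeds on all PQCs with $n$ parameters, however the queries
are answered within this rule.
\end{definition*}

Here are two examples. Let $[y]_\tau$ be $y$ rounded towards zero to a multiple of
$\tau$. A \emph{truncated evaluation} returns $[f(x)]_\tau$; for $\tau=2^{-b}$ this is
$f(x)$ cut off after $b$ binary digits. A \emph{biased sample} is a random sign with
mean $[f(x)]_\tau$.

\begin{theorem}\label{thm:query}
Fix $0<\alpha<1$, and let $\tau=e^{-\lambda}$ with $\lambda=\lambda(n)\to\infty$ and
$\lambda=o(n)$. Then
\[
  Q(n,\alpha,\tau)=\Bigl((1+o(1))\,\frac{\pi n}{e\lambda}\Bigr)^{n/2}.
\]
The lower bound holds already for truncated evaluations, and for biased samples, on
average over a known family of $n^n$ PQCs which consist of single-qubit gates on
$n$ qubits.
\end{theorem}

So there is a family on which one exact evaluation suffices, while superexponentially
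many are needed if each is cut off after $o(n)$ digits. For $\tau=1/\mathrm{poly}(n)$
the bound is $n^{(1/2-o(1))n}$, and grid search needs only $n^{(1/2+o(1))n}$ queries.

The grid has about $\sqrt n$ points per coordinate, so a grid point is described by
about $\frac12n\log n$ bits. (All logarithms written $\log$ are binary.) Our second
result says that circuits can get at all of this information. Say that $n$
parameters \emph{store $m$ bits with margin $\gamma$} if there are PQCs with $n$
parameters and expectation value functions $f_1,\dots,f_m$ such that, for every
$a\in\{\pm1\}^m$, some $x$ satisfies $a_if_i(x)\ge\gamma$ for all~$i$.

\begin{theorem}\label{thm:memory}
For every fixed $0<\gamma\le1$, the largest number of bits that $n$ parameters store
with margin $\gamma$ is $(\frac12+o(1))\,n\log n$. This is attained with $\gamma=1$, that
is, without reading errors, by circuits of size $\mathrm{poly}(n)$.
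\end{theorem}

We use this memory to address the second idealization. The one-query algorithm
of~\cite{DGT} ends by looking up the maximizer of a known function in a table. What
does it cost to compute an entry of that table? By a \emph{formula} we mean a tree of
two-input Boolean gates with literals at the leaves; its size is the number of
leaves.

\begin{theorem}\label{thm:reduction}
For every $0<\varepsilon<1$ there are $\eta>0$ and a polynomial-time algorithm which, for
large $N$, turns a formula $\varphi$ with $N$ variables and size at most $N^{1+\eta}$ into
a PQC with
\[
  n\le(2+\varepsilon)\,N/\log N
\]
parameters, such that $\max f=1$ if $\varphi$ is satisfiable and $\max f\le-1+\varepsilon$
otherwise. For this PQC, $f(x)$ can be computed to $k$ digits in time
$2^{O(n)}\mathrm{poly}(k)$.
\end{theorem}

\begin{corollary}\label{cor:time}
Fix $0<\alpha<2$ and $\beta>0$. Suppose that a classical randomized algorithm, given the
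circuit and sample-query access to it, $\alpha$-succeeds in time $n^{\beta n}$ times a
polynomial in the circuit size. Then for every $\varepsilon>0$ there is an $\eta>0$ such
that satisfiability of formulas with $N$ variables and size at most $N^{1+\eta}$ is
decidable in randomized time $O(2^{(2\beta+\varepsilon)N})$.
\end{corollary}

Grid search achieves every $\beta>\frac12$, and any $\beta<\frac12$ would beat exhaustive
search for such formulas by an exponential factor. We know of no algorithm that does
so, but its nonexistence is an assumption. That assumption is not the Exponential
Time Hypothesis, whose recently announced refutations (see~\cite{ETH}) concern CNFs of
fixed width. The three theorems are unconditional.

Since~\cite{DGT}, lower bounds for training or learning from noisy or approximate
values have been proved in several settings \cite{Arr,AK,Nie,Pit}. To our knowledge
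none of them is superexponential in the number of parameters. That a small worst-case
error can ruin interpolation is known for linear bandits~\cite{LSW} and in the
discretization of the uniform norm~\cite{KKLT}. Bittel and Kliesch~\cite{BK} proved
that training is NP-hard; see~\cite{Koh} for local optima. Within our model, the
reduction of~\cite{BK} spends one parameter per Boolean variable. Its variants with a
single parameter or a large gap use generators with many eigenvalues or repeat the
parameters. Other borrowed ideas are credited where they occur.

\medskip\noindent\textsl{Plan of the paper.}
Section~\ref{sec:grid} analyzes grid search. Theorems \ref{thm:query},
\ref{thm:memory} and~\ref{thm:reduction} are proved in Sections \ref{sec:inexact},
\ref{sec:memory} and~\ref{sec:time}, and open questions follow. One classical lemma
about proof checking is deferred to the appendix.

\section{Grid search is enough}\label{sec:grid}
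Let $\TT=\RR/\ZZ$, let $\Gamma_R=\{0,\frac1R,\dots,\frac{R-1}R\}^n\subset\TT^n$, and let
$\entropy$ be the binary entropy function. An expectation value function is a
trigonometric polynomial on $\TT^n$ with frequencies in $\{0,\pm1\}^n$~\cite{GT}, and
$|f|\le1$. As a function of $x_j$ alone it has the form $c_0+c_1\cos(2\pi x_j+c_2)$ with
$|c_1|\le1$. Hence $|\partial_jf|\le2\pi$ and $|\partial_j^2f|\le4\pi^2$.

\begin{lemma}\label{lem:round}
For every $x\in\TT^n$ there is a random point $x'\in\Gamma_R$ such that
$\Exp\,(f(x')-f(x))^2\le30\,n/R^2$ for all expectation value functions~$f$.
\end{lemma}
\begin{proof}
Round the coordinates independently and without bias to neighboring multiples of
$1/R$. Each rounding has variance at most $1/(4R^2)$. The function $\phi=(f-f(x))^2$
vanishes at $x$ and satisfies $|\partial_j^2\phi|\le24\pi^2$. Carry out the roundings one
after the other. By Taylor's theorem, each raises the expectation of $\phi$ by at most
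$3\pi^2/R^2$.
\end{proof}

In particular, with
\begin{equation}\label{eq:R}
  R=\lceil11\sqrt n/\alpha\rceil ,
\end{equation}
some point of $\Gamma_R$ has a value within $\alpha/2$ of the maximum. For fixed $\alpha$ and
$\tau\le\alpha/8$, averaging $O(n\log n)$ $\tau$-queries per point estimates all values on the
grid to within $\alpha/4$, with probability $2/3$. So grid search $\alpha$-succeeds with
$n^{n/2}2^{O(n)}$ queries and as much time.

\section{Inexact queries are very poor}\label{sec:inexact}
In this section $\alpha,\lambda,\tau$ are as in Theorem~\ref{thm:query}, and $n$ is large.

\subsection{A family with a very large plateau}
We modify the family of~\cite{DGT} by tilting the rotation axis and refining the set
of shifts. Put
\[
  s=\frac n{2\lambda}\to\infty,\qquad \epsilon=s^{-1/2},\qquad
  H=\sqrt\epsilon\,Z+\sqrt{1-\epsilon}\,X .
\]
Applying $e^{-\pi itH}$ to $\ket0$ and measuring $Z$ gives the expectation
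\[
  h(t)=\epsilon+(1-\epsilon)\cos2\pi t .
\]
For $a\in\Gamma_n$, apply $e^{\pi ia_jH}$ and $e^{-\pi ix_jH}$ to qubit $j$, and measure
$Z^{\otimes n}$. This PQC has $f_a(x)=\prod_jh(x_j-a_j)$, with maximum $f_a(a)=1$. We call
$\{x:|f_a(x)|<\tau\}$ its \emph{plateau}. Let $A$ be uniform in $\Gamma_n$.

\begin{lemma}\label{lem:p}
$\displaystyle p:=\sup_x\ \Prb\bigl(|f_A(x)|\ge\tau\bigr)\le
\Bigl((1+o(1))\,\frac{e\lambda}{\pi n}\Bigr)^{n/2}$.
\end{lemma}
\begin{proof}
Where $h\ge0$ we have $h(t)\le\exp(-(1-\epsilon)(1-\cos2\pi t))$, and elsewhere
$|h|\le1-2\epsilon$. Therefore
\[
  |h(t)|^s\le e^{-s(1-\epsilon)(1-\cos2\pi t)}+e^{-2\sqrt s}.
\]
By Laplace's method, the first term has integral $(1+o(1))/\sqrt{2\pi s}$ over $\TT$. Its
total variation is at most $2$, so its average over any $n$ equally spaced points is
within $2/n$ of that integral. Both $2/n$ and $e^{-2\sqrt s}$ are $o(s^{-1/2})$. Hence,
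uniformly in $x_j$,
\[
  \Exp\,|h(x_j-A_j)|^s\le(1+o(1))/\sqrt{2\pi s}.
\]
The $A_j$ are independent, so Markov's inequality gives
$p\le\tau^{-s}\bigl((1+o(1))/(2\pi s)\bigr)^{n/2}$. Finally, $\tau^{-s}=e^{n/2}$ and
$2\pi s=\pi n/\lambda$.
\end{proof}

\subsection{A kernel which tolerates errors}
To match Lemma~\ref{lem:p}, we recover $f(x)$ as a weighted average of other values.
The $L^1$-norm of the weight controls how much the systematic error is magnified. Its
$L^\infty$-norm controls how many random queries are needed.

\begin{lemma}\label{lem:kernel}
There are a function $w\colon\TT^n\to\RR$ and numbers $1\le L\le\alpha/(16\tau)$ and
$\Theta=\bigl((1+o(1))\,\pi n/(e\lambda)\bigr)^{n/2}$ such that $\|w\|_1\le L$,
$\|w\|_\infty\le L\Theta$, and
\[
  \Bigl|\int_{\TT^n}f(x+t)\,w(t)\,dt-f(x)\Bigr|\le\frac\alpha{16}
\]
for every expectation value function $f$ and every $x$.
\end{lemma}
\begin{proof}
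We smooth with de la Vall\'ee Poussin's kernel, undo the smoothing with half-period
shifts, and cut off the peak of the kernel. For real $u>0$ let
\[
  I(u)=\int_0^1|\cos\pi t|^{2u}dt=\frac{\Gamma(u+\frac12)}{\sqrt\pi\,\Gamma(u+1)} .
\]
Wendel's inequality~\cite{Wen} for the Gamma function states that
\begin{equation}\label{eq:wendel}
  \bigl(\pi(u+\tfrac12)\bigr)^{-1/2}\le I(u)\le(\pi u)^{-1/2}.
\end{equation}
Put $\kappa=n/(\lambda-\ln(16/\alpha))=(1+o(1))\,n/\lambda$. The even probability density
$g(t)=|\cos\pi t|^{2\kappa}/I(\kappa)$ has the Fourier coefficient
$2I(\kappa+1)/I(\kappa)-1=\kappa/(\kappa+1)$ at the frequencies $\pm1$. The signed measure
\[
  \nu=\Bigl(1+\frac1{2\kappa}\Bigr)\delta_0-\frac1{2\kappa}\,\delta_{1/2}
\]
has coefficient $1$ at frequency $0$ and $(\kappa+1)/\kappa$ at $\pm1$. So, with
$G=g^{\otimes n}$, all Fourier coefficients of $\nu^{\otimes n}*G$ on $\{0,\pm1\}^n$ equal~1, and
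\begin{equation}\label{eq:reproduce}
  \int f(x+t)\,(\nu^{\otimes n}*G)(t)\,dt=f(x).
\end{equation}
The total variation of $\nu^{\otimes n}$ is
$L:=(1+1/\kappa)^n\le e^{n/\kappa}=\alpha/(16\tau)$.

Now let $\theta=\sqrt{6\lambda/n}=o(1)$ and $\Theta=(\pi\kappa)^{n/2}e^{-(1-\theta)n/2}$.
From~\eqref{eq:wendel} and $\ln(1+\theta)\ge\theta-\theta^2/2$ we get
\[
  \int g^{1+\theta}=\frac{I((1+\theta)\kappa)}{I(\kappa)^{1+\theta}}
  \le(\pi\kappa)^{\theta/2}\exp\Bigl(-\frac\theta2+\frac{\theta^2}4+\frac1{2\kappa}\Bigr).
\]
As $n/\kappa\le\lambda$, it follows that
\[
  \int_{\{G>\Theta\}}G\ \le\ \Theta^{-\theta}\Bigl(\int g^{1+\theta}\Bigr)^n
  \le\exp\Bigl(-\frac{\theta^2n}4+\frac n{2\kappa}\Bigr)\le\tau .
\]
Take $w=\nu^{\otimes n}*(G\cdot\mathbf 1_{\{G\le\Theta\}})$. The two norm bounds are immediate,
and using $w$ in~\eqref{eq:reproduce} changes the integral by at most $L\tau\le\alpha/16$.
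\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}
\begin{proof}[Lower bound]
This is the plateau game of~\cite{DGT}. Let an algorithm make at most $m$ truncated
evaluations, or at most $m$ biased samples. Run it once on the zero function, so that
the answers are zeros or fair signs, respectively. Its queries and its output are at
most $m+1$ points, and they are independent of $A$. With probability at least
$1-(m+1)p$, all of them lie on the plateau of~$f_A$.

Now run the algorithm on $f_A$, with the same coins and the same randomness for the
answers. On the plateau $[f_A]_\tau=0$, so in the event above the two runs coincide. The
output then has a value below $\tau<1-\alpha$ and violates~\eqref{eq:goal}. Success
therefore requires $(m+1)p\ge2/3$, and Lemma~\ref{lem:p} gives the bound.
\end{proof}

\begin{algorithm}[ht]
\caption{Training from $\tau$-queries, with $R$ from~\eqref{eq:R} and $w,L,\Theta$ from
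Lemma~\ref{lem:kernel}}\label{alg}
Set $m=\lceil256\,\alpha^{-2}L^2\,\Theta\,\ln(6R^n)\rceil$\;
For $i=1,\dots,m$, draw $X_i\in\TT^n$ uniformly, query it, and call the answer $Y_i$\;
Output an $x\in\Gamma_R$ which maximizes $\tilde f(x)=\frac1m\sum_iY_i\,w(X_i-x)$\;
\end{algorithm}

\begin{proof}[Upper bound]
We use Algorithm~\ref{alg}. Since $L^2\le e^{2\lambda}=e^{o(n)}$, its number of queries is as
claimed. Fix $x\in\Gamma_R$ and let $Z_i=Y_i\,w(X_i-x)$. Condition on the first $i-1$ queries
and answers. The mean of $Z_i$ is then within $\tau\|w\|_1+\alpha/16\le\alpha/8$ of $f(x)$. Its
variance is at most $\int w^2\le L^2\Theta$, and $|Z_i|\le L\Theta$.

Freedman's inequality~\cite{Fre} says that a martingale with increments bounded by $b$,
whose conditional variances sum to at most $v$, deviates from its start by $y$ or more
with probability at most $2\exp(-y^2/(2v+2by/3))$. Center the $Z_i$ and take $b=2L\Theta$,
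$v=mL^2\Theta$ and $y=m\alpha/8$. This gives
\[
  \Prb\Bigl(|\tilde f(x)-f(x)|>\frac\alpha4\Bigr)
  \le2\exp\Bigl(-\frac{m\alpha^2}{256L^2\Theta}\Bigr)\le\frac1{3R^n}.
\]
So with probability at least $2/3$, all estimates are accurate to $\alpha/4$. The value of
the output is then within $\alpha/2$ of the best value on the grid, which is within $\alpha/2$
of the maximum.
\end{proof}

\subsubsection*{Notes about Theorem~\ref{thm:query}}
The systematic error is essential. For $\tau=0$ one can run Algorithm~\ref{alg} with the
Dirichlet kernel $w(t)=\prod_j(1+2\cos2\pi t_j)$, which reproduces $f$ exactly and has
$\|w\|_\infty=\int w^2=3^n$. The same proof shows that $O(3^nn\log n)$ sample queries
suffice.

The outlook of~\cite{DGT} asks whether querying derivatives helps. With truncated
answers it hardly does. Iterating the shift rule
$\partial_jf(x)/2\pi=\frac12\bigl(f(x+e_j/4)-f(x-e_j/4)\bigr)$ writes
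$(2\pi)^{-|k|}\partial^kf(x)$ as an average of numbers $\pm f(x+v)$, where $v\in\Gamma_4$ is
supported on the support of the multi-index $k$. Suppose that a query returns truncated
evaluations, or biased samples, of all these normalized derivatives with $|k|\le r$. The
lower bound proof then goes through with $p$ multiplied by $\sum_{i\le r}\binom ni3^i$.
So the theorem is unchanged for $r=o(n)$, and derivatives of all orders together cost the
lower bound a factor of at most~$4^n$.

\section{Parameters are roomy}\label{sec:memory}
A state of $n$ qubits stores only $O(n)$ bits with constant margin~\cite{Nay}. Parameters
can do better, because the reader chooses the state on which the gates act. Our
construction combines phase estimation~\cite{CEMM} with a triangular structure on the
subsets of a set, an idea which goes back to Lindstr\"om's work on coin
weighing~\cite{Lin}.

\begin{lemma}\label{lem:block}
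For $B=2^b$ there are a set $\mathcal A$ of $(1-o(1))B$ addresses, a word length
$\ell=(\frac12-o(1))\,b$, and a circuit with $B$ parameters and a classical address input,
with the following property. For all words $(s_S)_{S\in\mathcal A}$ of $\ell$ bits there is a
parameter setting at which the circuit, given any $S\in\mathcal A$, outputs $s_S$ with
certainty. Each parameter $x_y$ occurs in a single gate $e^{-\pi ix_yZ}$, and the circuit
can be constructed in time $\mathrm{poly}(B)$.
\end{lemma}
\begin{proof}
Write $|S|$ for the Hamming weight of $S\in\FF_2^b$. Let $r=\lceil b^{2/3}\rceil$ and
\[
  \mathcal A=\bigl\{S\in\FF_2^b:\ \tfrac b2-r\le|S|\le\tfrac b2+r\bigr\}.
\]
By Chebyshev's inequality, $|\mathcal A|=(1-o(1))B$. Put
$V=\sum_{i\le2r}\binom bi=2^{o(b)}$, $\ell=\lfloor\frac b2-r-\log V\rfloor$ and $K=2^\ell$.

For each $S\in\mathcal A$ choose an $\ell$-dimensional space $D_S$ of vectors supported inside
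the support of $S$, in which all nonzero vectors have weight greater than $2r$. This can
be done greedily. A space of dimension $j<\ell$ has at most $2^jV<2^{|S|}$ vectors within
distance $2r$, and any other vector supported inside $S$ extends it. For $0\ne d\in D_S$
we have $|S+d|=|S|-|d|<\frac b2-r$. Hence
\begin{equation}\label{eq:alone}
  (S+D_S)\cap\mathcal A=\{S\}.
\end{equation}

\emph{Writing.} Index the parameters by $y\in\FF_2^b$, let $\chi_S(y)=(-1)^{S\cdot y}$, regard
the words as integers in $\{0,\dots,K-1\}$, and set
\[
  x_y=\frac1B\sum_{S'\in\mathcal A}s_{S'}\,\chi_{S'}(y).
\]
Fix $S$, and let $U_0,\dots,U_{K-1}$ be the cosets of $D_S^\perp$. Each has $B/K$ elements.
The character $\chi_{S+S'}$ sums to zero over $U_k$ unless $S+S'\in D_S$,
and by~\eqref{eq:alone} this leaves only $S'=S$. Therefore
\begin{equation}\label{eq:coset}
  \sum_{y\in U_k}\chi_S(y)\,x_y=\frac{s_S}K\qquad\text{for every }k .
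\end{equation}

\emph{Reading.} Prepare $K^{-1/2}\sum_{t=0}^{K-1}\ket t$. For $y\in U_k$, let
$\sigma_t(y)=\chi_S(y)$ if $k<t$, and $\sigma_t(y)=-\chi_S(y)$ otherwise. For each $y$ in turn,
put a work qubit into the basis state with $Z$-eigenvalue $\sigma_t(y)$, apply
$e^{-\pi ix_yZ}$ to it, and uncompute it. By~\eqref{eq:coset}, $\ket t$ acquires the phase
\[
  \exp\Bigl(-\pi i\sum_y\sigma_t(y)x_y\Bigr)=\exp\bigl(-\pi i(2t-K)s_S/K\bigr)
  =(-1)^{s_S}e^{-2\pi its_S/K}.
\]
The Fourier transform over $\ZZ_K$ now yields $\ket{s_S}$, up to a sign. The table of all
$\sigma_t(y)$, for all $S$, has size $\mathrm{poly}(B)$, and so has the circuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $B$ be the largest power of two not exceeding $n/\log n$, and use $\lfloor n/B\rfloor$
disjoint blocks as in Lemma~\ref{lem:block}. Leftover parameters act on an idle qubit.
This stores $(\frac12-o(1))\,n\log n$ bits with margin~1.

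Conversely, let $f_1,\dots,f_m$ store $m$ bits with margin $\gamma$, and put
$R=\lceil\sqrt{30n\log n}/\gamma\rceil$. Given $a$, round its parameter setting $x$ as in
Lemma~\ref{lem:round}. For each $i$, the probability of $|f_i(x')-f_i(x)|\ge\gamma$ is at most
$1/\log n$. So at some point of $\Gamma_R$ the signs of the $f_i$ differ from $a$ in at most
$m/\log n$ places. Counting the strings $a$ gives $2^m\le R^n\,2^{\entropy(1/\log n)m}$, that
is, $m\le(\frac12+o(1))\,n\log n$.
\end{proof}

\subsubsection*{Notes about Theorem~\ref{thm:memory}}
Caro et al.~\cite{Caro} bound the generalization error of a model with $n$ trainable
gates and $M$ training examples by $O(\sqrt{n\log n/M})$. The logarithm cannot be dropped.
Regard the position of a stored bit as the input and its value as the label. Our circuit
fits every labeling of its $m\sim\frac12n\log n$ inputs exactly. Yet after $m/2$ examples of
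a random labeling, any learner errs on a uniformly random input with probability at
least~$\frac14$.

\section{Filling the table is as hard as satisfiability}\label{sec:time}
The plan is to store an assignment in the parameters and let the circuit check it. A run
can read only one word from each block, and there is room for little besides the
assignment. So we need the following form of probabilistic proof checking, which is
proved in Appendix~\ref{apx}.

\begin{lemma}\label{lem:tests}
For every $0<\delta<1$ there is an $\eta>0$ such that the following holds for large $N$. From
a formula $\varphi$ with $N$ variables and size at most $N^{1+\eta}$ one can construct, in
polynomial time, a list of \emph{tests} whose length is a power of two. A test is a Boolean
circuit which reads at most $N^\delta$ fixed positions of a string $a\in\{0,1\}^N$, and all of
a \emph{hint} $z$ of at most $N^{1-\eta}$ bits. If $\varphi$ is satisfiable, some pair $(a,z)$
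passes all tests. Otherwise every pair fails at least a fraction $N^{-\delta}$ of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Choose $0<\delta<\frac17$ with $2(1+\delta)/(1-7\delta)<2+\varepsilon$, and apply
Lemma~\ref{lem:tests}. The circuit will draw $\lceil N^{2\delta}\rceil$ independent uniformly
random tests. Together they ask for a list of at most $2N^{3\delta}$ positions of~$a$.

\emph{Layout.} Let $B$ be the largest power of two not exceeding $N^{1-7\delta}$. A block of
Lemma~\ref{lem:block} holds $c=(\frac12-o(1))B\log B$ bits. For a prime $P$ between $N/c$
and $(1+\delta)N/c$, assign the bit $a_i$ to block number $i\bmod P$. No block receives more
than $c$ bits.

Call two entries of the list a \emph{collision} if they are distinct positions which are
congruent modulo $P$. By the prime number theorem there are $N^{7\delta-o(1)}$ choices of $P$,
and the difference of two distinct positions has at most $\log N$ prime factors. So for some
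$P$ the expected number of collisions is at most $N^{-\delta+o(1)}$. This expectation can be
computed by going through all pairs of tests, so the best $P$ is found in polynomial time.

Each bit of the hint gets a parameter $x_j$ of its own, and is read by measuring
$e^{-\pi ix_jX}\ket0$. In total,
\[
  n\le PB+N^{1-\eta}\le\Bigl(\frac{2(1+\delta)}{1-7\delta}+o(1)\Bigr)\frac N{\log N},
\]
and also $n\ge PB=\Omega(N/\log N)$.

\emph{The circuit.} It draws the tests by measuring qubits in the state $\ket+$, and reads
the hint. Then it runs the reading circuit of every block once, at the address which the
tests need. It uses a default address if they need none, or if there is a collision. The
outcome is $+1$ if there is a collision or all the drawn tests pass, and $-1$ otherwise.
Every parameter occurs once. The fixed gates can be taken to be NOT, Toffoli, Hadamard and
the controlled phase gates of the Fourier transform.

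\emph{Correctness.} If $\varphi$ is satisfiable, write a pair $(a,z)$ which passes all tests
into the parameters. Then $f=1$.

Let $\varphi$ be unsatisfiable, and let $x$ be arbitrary. The words read may now be random.
But given the addresses they are independent, and the distribution of each depends only on
its own block and address. Imagine sampling in advance the hint and one word for every
address of every block. This defines a random pair $(a,z)$ which is independent of the
tests. Since each block is read once, answering from the pre-sampled words leaves the
distribution of the outcome unchanged. Hence the probability of $+1$ is at most
$N^{-\delta+o(1)}+(1-N^{-\delta})^{N^{2\delta}}=o(1)$, and $f(x)\le-1+\varepsilon$ for large $N$.

\emph{Evaluation.} The coins, the hint and the words read make up $O(n)$ bits. The
probability of each of their values is a product of explicit factors, each computable to
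any precision in polynomial time. Summing these gives $k$ digits of $f(x)$ in time
$2^{O(n)}\mathrm{poly}(k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Apply Theorem~\ref{thm:reduction} with some $\varepsilon'<\min(1,\,2-\alpha,\,\varepsilon/\beta)$, and
run the training algorithm on the resulting circuit. Answer its sample queries by
computing $f$ to $n^2$ digits, which changes its success probability by $o(1)$. If $\varphi$ is
satisfiable and the algorithm succeeds, then $f(x^*)\ge1-\alpha>-1+\varepsilon'$. If $\varphi$ is
unsatisfiable, then $f(x^*)\le-1+\varepsilon'$. One more evaluation tells these cases apart. The
total time is $n^{\beta n}2^{O(n)}\le2^{(\beta(2+\varepsilon')+o(1))N}$.
\end{proof}

\section{Outlook}
Theorem~\ref{thm:query} does not give the base of the exponential when $\lambda$ is
proportional to $n$, and it does not cover $1\le\alpha<2$. The circuits of
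Theorem~\ref{thm:reduction} probe their parameters with entangled states. It would be
interesting to know the cost of training when one layer of single-qubit rotations acts on
a product state and only the measurement is complicated. Finally, we do not know whether
formulas of near-linear size can be replaced by Boolean circuits of polynomial size. That
would put the time bound on a much weaker assumption.

\begin{thebibliography}{99}\small
\bibitem{Pit} R.~Aghaei Saem, B.~Tafreshi, Z.~Holmes, S.~Thanasilp. Pitfalls when tackling
the exponential concentration of parameterized quantum models. arXiv:2507.22054.
\bibitem{AK} E.~R.~Anschuetz, B.~T.~Kiani. Beyond barren plateaus: quantum variational
algorithms are swamped with traps. arXiv:2205.05786.
\bibitem{Arr} A.~Arrasmith, M.~Cerezo, P.~Czarnik, L.~Cincio, P.~J.~Coles. Effect of barren
plateaus on gradient-free optimization. arXiv:2011.12245.
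\bibitem{BFLS} L.~Babai, L.~Fortnow, L.~Levin, M.~Szegedy. Checking computations in
polylogarithmic time. STOC 1991.
\bibitem{BKKMS} E.~Ben-Sasson, Y.~Kaplan, S.~Kopparty, O.~Meir, H.~Stichtenoth. Constant rate
PCPs for Circuit-SAT with sublinear query complexity. J.~ACM 63 (2016).
\bibitem{BK} L.~Bittel, M.~Kliesch. Training variational quantum algorithms is NP-hard.
arXiv:2101.07267.
\bibitem{Caro} M.~C.~Caro et al. Generalization in quantum machine learning from few training
data. Nature Commun.\ 13 (2022).
\bibitem{CEMM} R.~Cleve, A.~Ekert, C.~Macchiavello, M.~Mosca. Quantum algorithms revisited.
Proc.\ R.~Soc.\ A 454 (1998).
\bibitem{DGT} E.~Dolzhkov, B.~Ghandchi, D.~O.~Theis. Information content of queries in
training Parameterized Quantum Circuits. arXiv:1903.12611.
\bibitem{DE} Z.~Dvir, B.~Edelman. Matrix rigidity and the Croot--Lev--Pach lemma.
arXiv:1708.01646.
\bibitem{Fre} D.~A.~Freedman. On tail probabilities for martingales. Ann.\ Probab.\ 3 (1975).
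\bibitem{GT} J.~Gil Vidal, D.~O.~Theis. Calculus on parameterized quantum circuits.
arXiv:1812.06323.
\bibitem{KKLT} B.~Kashin, E.~Kosov, I.~Limonova, V.~Temlyakov. Sampling discretization and
related problems. J.~Complexity 71 (2022).
\bibitem{Koh} D.~E.~Koh, T.~Mundo, I.~Sakos, A.~Varvitsiotis. Training variational quantum
algorithms is NP-hard, even locally. arXiv:2610.05128.
\bibitem{LSW} T.~Lattimore, C.~Szepesv\'ari, G.~Weisz. Learning with good feature
representations in bandits and in RL with a generative model. ICML 2020.
\bibitem{Lin} B.~Lindstr\"om. On a combinatorial problem in number theory. Canad.\ Math.\
Bull.\ 8 (1965).
\bibitem{Nay} A.~Nayak. Optimal lower bounds for quantum automata and random access codes.
FOCS 1999.
\bibitem{Nie} A.~Nietner. Unifying (quantum) statistical and parametrized (quantum)
algorithms. Preprint, 2023.
\bibitem{ETH} A refutation of \#ETH via ring CSPs, and its algorithmic consequences.
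arXiv:2612.34699.
\bibitem{RR} N.~Ron-Zewi, R.~Rothblum. Local proofs approaching the witness length. FOCS 2020.
\bibitem{RS} R.~Rubinfeld, M.~Sudan. Robust characterizations of polynomials with
applications to program testing. SIAM J.~Comput.\ 25 (1996).
\bibitem{Val} L.~G.~Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.
\bibitem{Wen} J.~G.~Wendel. Note on the gamma function. Amer.\ Math.\ Monthly 55 (1948).
\end{thebibliography}

\appendix
\section*{APPENDIX}
\section{Proof of Lemma~\ref{lem:tests}}\label{apx}
Steps 2--4 build an algebraic proof system in the manner of~\cite{BFLS}, with routing along
coordinate axes as in~\cite{BKKMS} and the low-degree test of~\cite{RS}. Steps 1 and~5 make
its tables computable from few bits of $a$, given a short hint. Guessing a few values to
make a computation local is Valiant's idea~\cite{Val}, and the decomposition in Step~5 is
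that of Dvir and Edelman~\cite{DE}. Interactive proofs of nearly the witness length were
constructed in~\cite{RR}.

Notation introduced here is local to the appendix. Put $\gamma=\delta/6$ and
$d=\lceil2/\gamma\rceil$. The number $\eta<\frac12$ is chosen at the end, and $O(\cdot)$ hides
dependence on $\delta$. A quantity is \emph{$t$-local} if we have a polynomial-size circuit
which computes it from the hint and at most $t$ fixed bits of~$a$.

\medskip\noindent\textsl{Step 1: from the formula to clauses.}
Introduce a variable for each gate of $\varphi$. This gives a CNF $\psi$ with $O(N^{1+\eta})$
clauses which is satisfiable if and only if $\varphi$ is. Repeat literals so that each clause
has exactly four.

Go through the gates from the leaves upwards. Mark a gate if it has at least $N^\gamma$ leaves
below it, and treat it as a leaf from then on. Each marking removes at least $N^\gamma-1$
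leaves, so $O(N^{1+\eta-\gamma})$ gates get marked. Their values under the assignment $a$ go into
the hint. The value of every variable of $\psi$ is then $2N^\gamma$-local.

\medskip\noindent\textsl{Step 2: routing.}
Let $h\ge4$ be the least power of two such that $h^d$ is at least $N$ and at least four times
the number of clauses. Repeat clauses until there are exactly $h^d/4$. Let $q$ be the least
power of two with $q\ge32d^2h$, and let $F=\FF_q$. Then $q^d=O(N^{1+\eta})$, and $q\le N^\gamma$ for
large $N$.

Fix additive subgroups $V_0\subseteq V\subseteq F$ of sizes $4$ and $h$. Identify the occurrences
of literals with the points of $V^d$, so that the clauses are the cosets of $V_0e_1$. Let
$c(v)\in\{0,1\}$ be the value of the variable which makes the literal at $v$ true. Let $\sigma$ be
a permutation of $V^d$ whose cycles are the sets of occurrences of the variables. Then $\psi$ is
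satisfiable if and only if some $g\colon V^d\to F$ satisfies
\begin{equation}\label{eq:sat}
  g\circ\sigma=g\qquad\text{and}\qquad\prod_{\beta\in V_0}(g-c)(v+\beta e_1)=0
  \quad\text{for all }v\in V^d .
\end{equation}
(A variable on which $g$ is neither $0$ nor $1$ can be set arbitrarily.)

We can write $\sigma=\sigma_1\circ\dots\circ\sigma_J$ with $J=2d-1$, where each permutation $\sigma_j$
changes only one coordinate $i_j$. To see this, write $v=(v_1,v')$. The edges from $v'$ to
$\sigma(v)'$ form an $h$-regular bipartite multigraph. By K\H onig's theorem it has a proper edge
coloring $v\mapsto\xi(v)\in V$, which can be found in polynomial time. Factor $\sigma$ as
\[
  v\mapsto(\xi(v),v')\mapsto(\xi(v),\sigma(v)')\mapsto\sigma(v),
\]
and treat the middle map recursively in each of its $h$ slices. Let $m_{j,\beta}(v)=1$ if
coordinate $i_j$ of $\sigma_j(v)$ is $\beta$, and $m_{j,\beta}(v)=0$ otherwise.

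\medskip\noindent\textsl{Step 3: tables and identities.}
A hat denotes the extension of a function on $V^d$ to a polynomial of degree less than $h$ in
each variable. Let $\omega$ be the polynomial of degree $h-1$ which is $1$ at $0$ and vanishes on
the rest of $V$. Write $u[i\leftarrow\beta]$ for $u$ with coordinate $i$ replaced by~$\beta$.

The \emph{tables} are functions $F^d\to F$, named $G_j$ for $0\le j<J$ and $R_{j,i}$ for
$0\le j\le J$, $0\le i<d$. With the conventions $G_J=G_0$ and $R_{j,d}=0$, consider the identities
\begin{align}
  R_{0,0}(u)&=\prod_{\beta\in V_0}(G_0-\hat c)(u+\beta e_1),\label{eq:id1}\\
  R_{j,0}(u)&=G_j(u)-\sum_{\beta\in V}\hat m_{j,\beta}(u)\,G_{j-1}(u[i_j\leftarrow\beta])
     &&(1\le j\le J),\label{eq:id2}\\
  R_{j,i}(u)&=\sum_{\beta\in V}\omega(u_i-\beta)\,R_{j,i-1}(u[i\leftarrow\beta])
     &&(0\le j\le J,\ 1\le i\le d).\label{eq:id3}
\end{align}
Suppose they hold for all $u$. On $V^d$, \eqref{eq:id3} reads $R_{j,i}=R_{j,i-1}$, so every
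$R_{j,0}$ vanishes there. Then \eqref{eq:id2} gives $G_j=G_{j-1}\circ\sigma_j$ on $V^d$. Together
with~\eqref{eq:id1}, this shows that the restriction of $G_0$ satisfies~\eqref{eq:sat}.

Conversely, let $g$ come from a satisfying assignment $a$. Take for $G_j$ the extension of
$g\circ\sigma_1\circ\dots\circ\sigma_j$, and define the $R_{j,i}$ with $i<d$ by the identities. Then
$R_{j,0}$ vanishes on $V^d$. For $i=d$ the right side of~\eqref{eq:id3} is a linear combination
of the values of $R_{j,0}$ on $V^d$, so that identity holds as well. We call these the
\emph{honest} tables. They are polynomials of total degree at most $D=4dh$.

\medskip\noindent\textsl{Step 4: the tests.}
There is one test for each $(u,v)\in F^d\times F^d$. It checks the identities at $u$, and it checks
that $t\mapsto T(u+tv)$ has degree at most $D$ for each table $T$. It reads $O(q)$ table entries,
and the honest tables pass it. Suppose that some tables fail only a fraction $\rho<q^{-4}$ of the
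tests. We show that $\psi$ is satisfiable.

Fix a table $T$, and put $T_v(u)=\sum_{t\ne0}T(u+tv)$. A polynomial of degree at most $q-2$ sums
to zero over $F$, and $F$ has characteristic~2. So $T_v(u)=T(u)$ whenever the test $(u,v)$ passes.

Fix $u$, and let $v,v'$ be random. The tests $(u+tv,v')$ and $(u+tv',v)$ with $t\ne0$ are uniformly
distributed. If they all pass, then
\[
  T_v(u)=\sum_{t,t'\ne0}T(u+tv+t'v')=T_{v'}(u).
\]
So the most frequent value of $T_v(u)$, which we call $T^*(u)$, occurs with probability at least
$1-2q\rho$. It follows that $T^*$ differs from $T$ on at most a fraction $3q\rho$ of $F^d$.

Next fix $u,e\in F^d$, and again let $v,v'$ be random. With probability at least
$1-2q^2\rho-q\rho>0$, all tests $(u+tv,\,e+tv')$ with $t\ne0$ pass, and for all $s\in F$,
\[
  T^*(u+se)=T_{v+sv'}(u+se)=\sum_{t\ne0}T\bigl((u+tv)+s(e+tv')\bigr).
\]
The right side then has degree at most $D$ in $s$. So $T^*$ has degree at most $D$ on every line,
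and hence is a polynomial of degree at most $D$ in each variable.

For random $u$, each of the $O(q)$ points read by the identities is uniform in $F^d$ or in a
hyperplane. At such a point $T$ and $T^*$ differ with probability at most $3q^2\rho$. So the
polynomials $T^*$ satisfy the identities at all but a fraction $O(q^3\rho)=O(1/q)$ of the
points~$u$. The identities have total degree at most $4dD\le q/2$, so by the Schwartz--Zippel
lemma they hold everywhere. By Step~3, $\psi$ is satisfiable.

\medskip\noindent\textsl{Step 5: making the tables local.}
Identify the additive group $F^d$ with $\FF_2^k$, where $2^k=q^d\le N^2$. Choose $0<\mu<\frac12$ with
$\entropy(\mu)\le\gamma/2$, and let $\zeta=\entropy((1-\mu)/2)<1$. Every function
$\Lambda\colon\FF_2^k\to F$ is a multilinear polynomial in the $k$ bits. Split it as
$\Lambda'+\Lambda''$, where $\Lambda'$ collects the monomials of degree at most $(1-\mu)k$.

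The part $\Lambda''$ is nonzero only at points of weight greater than $(1-\mu)k$, and there are at most
$2^{\entropy(\mu)k}\le N^\gamma$ of those. Each monomial in the expansion of $\Lambda'(u+v)$ has degree at
most $(1-\mu)k/2$ in the bits of $u$ or in the bits of $v$. Grouping the terms by this
low-degree factor gives $\Lambda'(u+v)=\sum_lA_l(u)B_l(v)$, with at most $2\cdot2^{\zeta k}$ summands.
Hence, for any $E\colon F^d\to F$,
\[
  (\Lambda*E)(u)=\sum_lA_l(u)\,z_l+\sum_{v:\,\Lambda''(v)\ne0}\Lambda''(v)\,E(u+v),
  \qquad z_l=\sum_vB_l(v)E(v).
\]
Put the $z_l$ into the hint. If the entries of $E$ are $t$-local, those of $\Lambda*E$ are then
$tN^\gamma$-local.

We apply this to the honest tables. The table $G_j$ is the convolution of
$\omega(u_1)\cdots\omega(u_d)$ with $g\circ\sigma_1\circ\dots\circ\sigma_j$, extended by zero. So its entries are
$2N^{2\gamma}$-local. By \eqref{eq:id1} and~\eqref{eq:id2}, the entries of $R_{j,0}$ are
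$O(qN^{2\gamma})$-local. Unfolding~\eqref{eq:id3} shows that $R_{j,i}$ is the convolution of
\[
  \omega(u_1)\cdots\omega(u_i)\cdot\mathbf 1_{\{u_{i+1}=\dots=u_d=0\}}
  \qquad\text{with}\qquad R_{j,0}\cdot\mathbf 1_{V^i\times F^{d-i}} .
\]
So its entries are $O(qN^{3\gamma})$-local.

Substitute these expressions for the table entries in the tests of Step~4. A test now reads
$O(q^2N^{3\gamma})\le N^\delta$ bits of $a$. The hint has
$O\bigl(N^{1+\eta-\gamma}+N^{(1+\eta)\zeta}\log N\bigr)$ bits, which is at most $N^{1-\eta}$ if $\eta$ is small
enough. A satisfying assignment, with the hint described above, reproduces the honest tables
and passes all tests. For an arbitrary pair $(a,z)$ the same expressions still define some
tables. If $\varphi$ is unsatisfiable, Step~4 shows that these fail at least a fraction
$q^{-4}\ge N^{-\delta}$ of the tests. There are $q^{2d}$ tests, and every step takes polynomial
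time. \qed

\end{document}
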